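# Sharp Unimodality Thresholds for Positive Gaussian Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outage probability of a diversity receiver is the left tail of a positive Gaussian quadratic form. For a circularly symmetric complex vector, the form has a log-concave density. For a real vector, it need not even be unimodal. In this paper, we determine how far a form can depart from circular symmetry before unimodality is lost. Let $\lambda_1\ge\lambda_2$ be its two largest weights. For every $q\le1$, the $q$-th power of the form (its logarithm when $q=0$) is unimodal whenever $\lambda_1/\lambda_2\le1+2/\sqrt{3-q}$, in any dimension and for any mean. This constant is optimal. It follows from a sharp bound on the curvature of the log-density, which also gives optimal criteria in terms of the leading non-centrality. Above the threshold, we show that the envelope and the decibel value of the form have at most two modes.

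## 1. Introduction

Positive Gaussian quadratic forms arise as test statistics, as squared estimation errors, and as the signal-to-noise ratio (SNR) of maximum ratio combining (MRC) receivers [2, 3]. Their distribution is read on several scales: as a power, as an envelope, in decibels, or as a capacity. On each scale, unimodality means that the outage probability is a convex and then concave function of the threshold.

Ruben [4] and Kotz *et al.* [5] expanded these distributions in series. Ben Issaid *et al.* [1] estimated the left tail by importance sampling, and found that the real and complex cases can be treated in the same way. The shapes in the two cases are nevertheless different. Karlin [6] showed that a non-central chi-square with at least two degrees of freedom is log-concave, so every circularly symmetric complex form is log-concave. In contrast, Yu [7] showed that the real square $(Z+\alpha)^2$ is bimodal once $\alpha^2$ exceeds approximately $4.217$.

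Less is known for sums with unequal weights. Yamazato's theorem on self-decomposable laws [8] gives unimodality when every non-centrality is at most one. Gaunt and Ouimet [9] recently studied log-convexity and log-concavity for sums and differences of two non-central gamma variables, starting from Yu's classification. Bobkov *et al.* [10] and Zhilova [11] bounded the height of the density.

In this work, we ask how close to the complex case a real form must be in order to remain unimodal. To the best of our knowledge, this question has not been considered before. A complex form has $\lambda_1=\lambda_2$, and we show that the ratio $\lambda_1/\lambda_2$ alone gives a sharp answer. The threshold is $1+\sqrt2$ for the power, $1+\sqrt{8/5}$ for the envelope, and $1+2/\sqrt3$ for the decibel value and the capacity. We also prove that the form itself can fail to be unimodal only if its leading non-centrality satisfies $2+\sqrt2<\alpha_1^2<1+\lambda_1/\lambda_2$.

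The paper proceeds as follows. Section 2 describes the setting and studies an extremal two-dimensional form. Section 3 reviews the tools we need. We prove the thresholds in Section 4 and describe the shape beyond them in Section 5. Two examples precede the conclusion.

## 2. Problem Setting

Let $X$ be a Gaussian vector in $\mathbb R^N$, $N\ge2$, with mean $\mu$ and positive definite covariance $\Sigma_X$, and let $\Sigma$ be positive definite. Write $\Sigma_X^{1/2}\Sigma\Sigma_X^{1/2}=Q^T\mathrm{diag}(\lambda_i)Q$ with $Q$ orthogonal, and set $\alpha=Q\Sigma_X^{-1/2}\mu$. Then $X^T\Sigma X$ has the law of

$$S=\sum_{i=1}^N\lambda_i(Z_i+\alpha_i)^2,\qquad\lambda_1\ge\dots\ge\lambda_N>0,$$

where the $Z_i$ are independent standard Gaussians. Integration in polar coordinates shows that the PDF $f$ of $S$ is positive and smooth on $(0,\infty)$, and that $f,f',f''$ depend continuously on $(\lambda,\alpha)$.

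For $p,c\ge0$, let $T_{p,c}$ be a primitive of $(x+c)^{-p}$. The PDF of $T_{p,c}(S)$ at the point $T_{p,c}(x)$ is $(x+c)^pf(x)$. Up to affine maps, $T_{1-q,0}(S)$ is $S^q$, or $\log S$ when $q=0$, and $T_{1,1}(S)$ is the capacity $\log(1+S)$.

Rescaling $S$ only changes $c$, so we normalize $\lambda_1=1/2$. With $a_i=\lambda_1/\lambda_i$ and $\beta_i=a_i\alpha_i^2/2$, we have

$$\mathbb E[e^{-sS}]\propto\prod_{i=1}^N(s+a_i)^{-1/2}e^{\beta_i/(s+a_i)}.\tag{1}$$

Throughout the paper, we write

$$\Delta=\frac{\lambda_1}{\lambda_2}-1,\qquad\phi=1+\frac{f'}{f},\qquad\tau_0=\frac{\alpha_1^2-\Delta}{2},\qquad\tau_1=\frac{\alpha_1^2}{2+\sqrt2}.$$

We call the case $N=2$, $\alpha_2=0$, $\Delta>0$ the *planar form*, and denote its PDF by $h$. Expanding (1) in powers of $z=\Delta/(s+1+\Delta)$ gives

$$h(x)\propto e^{-(1+\Delta)x}F(\Delta x),\qquad F(x)=\sum_{n\ge0}c_n\frac{x^n}{n!},\tag{2}$$

where

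$$C(z)=\sum_{n\ge0}c_nz^n=(1-z)^{-1/2}\exp\frac{(v-\frac12)z}{1-z},\qquad v=\frac12+\frac{\alpha_1^2}{2\Delta}.$$

The $c_n$ are positive, and $(1-z)^2C'=(v-z/2)C$. Hence the ratios $r_n=c_n/c_{n-1}$ satisfy $r_1=v$ and

$$(n+1)r_{n+1}=2n+v-\frac{n-1/2}{r_n}.\tag{3}$$

Set $v_*=1+1/\sqrt2$ and $R=1+(v-\frac12)/v_*$. Then $\tau_0=\Delta(v-1)$ and $\tau_1=\Delta(R-1)$.

**Proposition 1.** *The ratios $r_n$ have the following properties.*

*(a) If $r_n<v$, then $1\le r_{n+1}\le r_n$.*

*(b) $r_n\le R$ for all $n\ge2$.*

*(c) If $v\le v_*$, then $r_n(1+v-r_{n+1})\ge v^2/2+1/4$ for all $n\ge1$. For $n=1$, equality holds for every $v$.*

*Proof.* We rewrite (3) as $r_{n+1}=J_n(r_n)$, where

$$J_n(r)=2-\frac1r+\frac1{n+1}\Big(v-2+\frac3{2r}\Big)$$

is increasing in $r>0$.

(a) We use induction on $n$. If $r_n<v$, then $n\ge2$ and $r_n\le r_{n-1}$, either because $r_{n-1}\ge v$ or by the induction hypothesis. Since $v-2+3/(2r_n)>v-2+3/(2v)>0$, we get

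$$r_{n+1}=J_n(r_n)\le J_{n-1}(r_n)\le J_{n-1}(r_{n-1})=r_n.$$

The sequence is therefore non-increasing from this index on. Its limit is $1$, because $C$ has radius of convergence $1$.

(b) From the definition of $R$, we have

$$R-v=(\sqrt2-1)(v_*-v),\qquad2R^2-8vR+4v^2+4v-1=0.\tag{4}$$

Together with (3), this gives $r_2=R-(R-v)^2/(2v)\le R$. If $v>v_*$, then $r_2<v$, and (a) completes the proof.

Assume now that $v\le v_*$. We first note that $r_n\le(2-1/n)v$. This holds for $n=1$, and if it holds for $n$, then (3) gives

$$(n+1)r_{n+1}\le2n+v-\frac n{2v}\le(2n+1)v.$$

Suppose that $r_n\le R$. Then $(n-\frac12)/r_n$ is bounded below both by $n/(2v)$ and by $(n-\frac12)/R$. Let $\omega=2R(R-v)\ge0$. By (4), $1-\omega=2v(2+2v-3R)$, which is non-negative because $2+2v-3R=(2v-1)(1-\frac{3}{2v_*})$. Averaging the two lower bounds gives

$$\frac{n-1/2}{r_n}\ge(1-\omega)\frac n{2v}+\omega\frac{n-1/2}R=n(2-R)+v-R.$$

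By (3), this is the inequality $r_{n+1}\le R$.

(c) We have

$$r_n(1+v-r_{n+1})=(v-1)r_n+1-\frac{(v-2)r_n+3/2}{n+1},\tag{5}$$

which equals $v^2/2+1/4$ for $n=1$. Let $v\le v_*$. Then $r_n\le R$ for all $n\ge1$, and $(2-v)R\le3/2$ because $v_*>3/2$. So the last numerator in (5) is non-negative, and replacing $n+1$ by $2$ bounds (5) below by $vr_n/2+1/4$. This suffices when $r_n\ge v$. When $r_n<v$, part (a) gives

$$r_n(1+v-r_{n+1})\ge r_n(1+v-r_n)\ge v\ge v^2/2+1/4.\qquad\square$$

By (2) and the equality case of (c), the planar form satisfies

$$\phi(0)=\tau_0,\qquad\phi'(0)=\frac{\Delta^2}4-\frac{\tau_0^2}2.\tag{6}$$

## 3. Review of Unimodality and Chi-Square Kernels

A PDF is *unimodal* if it is non-decreasing and then non-increasing, where either part may be empty. It has *at most two modes* if its domain splits into two intervals on each of which it is unimodal. The classes of unimodal laws and of log-concave laws are closed under weak limits [12].

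For $\nu,t>0$, the non-central chi-square (squared Bessel) kernel [13, Ch. XI] is

$$q_t^\nu(y,x)=\sum_{j\ge0}e^{-y/t}\frac{(y/t)^j}{j!}\,\frac{x^{\nu+j-1}e^{-x/t}}{t^{\nu+j}\Gamma(\nu+j)}.$$

It is a PDF in $x$, with Laplace transform

$$(1+ts)^{-\nu}e^{-ys/(1+ts)}.\tag{7}$$

For $\nu=N/2$, it is the PDF of $\|V+\sqrt{t/2}\,Z\|^2$ when $\|V\|^2=y$ and $Z$ is standard Gaussian in $\mathbb R^N$. The following identities can be checked from the series:

$$\partial_tq=x\,\partial_x^2q+(2-\nu)\partial_xq,\qquad y^{\nu-1}q_t^\nu(y,x)=x^{\nu-1}q_t^\nu(x,y),\tag{8}$$

$$\partial_x\int_0^\infty q_t^\nu(x,y)w(y)\,dy=\int_0^\infty q_t^{\nu+1}(x,y)w'(y)\,dy.\tag{9}$$

In (9), $w$ is bounded and has a bounded continuous derivative.

## 4. Sharp Thresholds

### 4.1. Real Valued Case

Our approach is to build an arbitrary form from the planar one by convolutions with mixtures of an atom at zero and an exponential law. Such approximations are classical in the theory of Bondesson's class [14]. We show that each convolution preserves a family of differential inequalities.

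Fix $-\Delta\le z_-<z_+$, and let $K(z)=\max\{(z_+-z)(z-z_-),0\}$. We say that a positive smooth function $f$ on $(0,\infty)$ has *property $\mathcal P(z_-,z_+)$* if $\phi=1+f'/f$ satisfies

$$\phi\ge-\Delta\qquad\text{and}\qquad\phi'\le K(\phi).$$

**Proposition 2.** *Let $f$ be smooth and positive on $[0,\infty)$, with property $\mathcal P(z_-,z_+)$. If $\varepsilon>0$ and $b\ge1+\Delta$, then*

$$\tilde f(x)=f(x)+\varepsilon\int_0^xe^{-b(x-y)}f(y)\,dy$$

*has the same property.*

*Proof.* The condition $\phi\ge-\Delta$ says that $e^{(1+\Delta)x}f$ is non-decreasing. This is preserved under convolution with any positive measure on $[0,\infty)$.

Put $H=e^xf$, $B=b-1\ge\Delta$, and $U(x)=\int_0^xe^{-B(x-y)}H(y)\,dy$. Then

$$\phi=H'/H,\qquad U'=H-BU,\qquad e^x\tilde f=H+\varepsilon U.$$

Fix $x$, and let $\xi$ solve $\xi'=K(\xi)$ with $\xi(x)=\phi(x)$. Since $K$ is Lipschitz, the comparison principle gives $\phi\ge\xi$ on $(0,x]$. Therefore

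$$H(y)\le H(x)\exp\Big(-\int_y^x\xi\Big),\qquad y\le x.\tag{10}$$

*Case 1: $\phi(x)\notin(z_-,z_+)$.* Here $\phi'(x)\le0$ and $\xi$ is constant. By (10), $(B+\phi)U\le H$ at $x$, that is, $(U/H)'(x)\ge0$. Since

$$\tilde\phi+B=\frac{\phi+B+\varepsilon}{1+\varepsilon U/H}$$

and the numerator is positive, we get $\tilde\phi'(x)\le0$.

*Case 2: $\phi(x)=\omega z_++(1-\omega)z_-$ with $0<\omega<1$.* Now (10) reads

$$H(y)\le H(x)\big[\omega e^{z_+(y-x)}+(1-\omega)e^{z_-(y-x)}\big].$$

Integrating against $e^{-B(x-y)}$ gives, at the point $x$,

$$(B+z_+)(B+z_-)U\le(B+z_++z_--\phi)H.\tag{11}$$

This is also true when $B+z_-=0$, since $\phi(x)<z_+$. Let $\mathcal L=(\frac d{dx}-z_+)(\frac d{dx}-z_-)$. At $x$, we have $\mathcal LH=(\phi'-K(\phi))H\le0$, and by (11),

$$\mathcal LU=H'-(B+z_++z_-)H+(B+z_+)(B+z_-)U\le0.$$

Thus $\mathcal L(H+\varepsilon U)(x)\le0$, which means that $\tilde\phi'\le(z_+-\tilde\phi)(\tilde\phi-z_-)$ at $x$. $\square$

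We can now prove the curvature bound. Note that $\phi'=(\log f)''$.

**Proposition 3.** *For every form, at every point where $\phi'>0$, we have*

$$\tau_0<\phi<\tau_1\qquad\text{and}\qquad\phi'\le\frac{\Delta^2}4-\frac{\phi^2}2-\frac{(\phi-\tau_0)^2}2.\tag{12}$$

*Proof.* Assume first that $\Delta>0$.

*Step 1: the planar form.* By (2), $\phi(x)=\Delta\,(F'/F-1)(\Delta x)\ge-\Delta$. For numbers $w_-<w_+$ and $z_\pm=\Delta(w_\pm-1)$, the inequality

$$F''-(w_++w_-)F'+w_+w_-F\le0$$

is equivalent to $\phi'\le(z_+-\phi)(\phi-z_-)$. We establish three instances of property $\mathcal P$.

First, Proposition 1(b) gives $F''\le RF'$ coefficient by coefficient. So $\mathcal P(-\Delta,\tau_1)$ holds.

Second, if $v\le v_*$, Proposition 1(c) gives $F''-(1+v)F'+(v^2/2+1/4)F\le0$. The corresponding roots $w_\pm=\frac12(1+v\pm\sqrt{2v-v^2})$ are positive and distinct. So $\mathcal P(z_-,z_+)$ holds with

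$$(z_+-z)(z-z_-)=\frac{\Delta^2}4-\frac{z^2}2-\frac{(z-\tau_0)^2}2.$$

Third, suppose that $w=(F'/F)(x_0)\le v$ for some $x_0>0$. The function $G=F'-wF=\sum g_nx^n$ vanishes at $x_0$, and $g_n$ has the sign of $r_{n+1}-w$. By Proposition 1(a), either $G\equiv0$, or there is an index $k$ such that $g_n\ge0$ for $n<k$ and $g_n<0$ for $n\ge k$. In both cases $G'(x_0)\le0$, since

$$x_0G'(x_0)=\sum_n(n-k)g_nx_0^n.$$

Thus $\phi'\le0$ wherever $\phi\le\tau_0$. By the first instance, $\phi'\le0$ wherever $\phi\ge\tau_1$, and $\phi'$ is bounded above. Since $\tau_0\ge-\Delta/2$, property $\mathcal P(\tau_0-\eta,z_+)$ holds for each $\eta\in(0,\Delta/2)$ and all sufficiently large $z_+$.

*Step 2: general forms.* By (1), $f=h*\pi$, where $h$ is the planar PDF with the same $(\Delta,\alpha_1)$, and $\pi$ has Laplace transform proportional to

$$e^{\beta_2/(s+a_2)}\prod_{i\ge3}(s+a_i)^{-1/2}e^{\beta_i/(s+a_i)}.$$

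All the $a_i$ appearing here are at least $1+\Delta$. We have

$$e^{\beta/(s+a)}=\lim_{n\to\infty}\Big(1+\frac{\beta/n}{s+a}\Big)^n,\qquad\Big(1+\frac sa\Big)^{-1/2}=\exp\Big[\frac12\int_a^\infty\Big(\frac1{s+b}-\frac1b\Big)db\Big].$$

Using Riemann sums, we see that $\pi$ is a weak limit of laws $\pi_n$ whose transforms are proportional to finite products of factors $1+\varepsilon/(s+b)$ with $b\ge1+\Delta$. By Proposition 2, $f_n=h*\pi_n$ inherits each property $\mathcal P$ of $h$.

The function $h$, extended by zero, is bounded and is continuous except at $0$. The law $\pi$ has no atom in $(0,\infty)$. Hence $f_n\to f$ pointwise on $(0,\infty)$. The functions $\log f_n-(\max K)x^2/2$ are concave and have a differentiable limit, so $\phi_n\to\phi$ locally uniformly. Passing to the limit in

$$\phi_n(x_2)-\phi_n(x_1)\le\int_{x_1}^{x_2}K(\phi_n),\qquad x_1<x_2,$$

we find that $f$ also has each property $\mathcal P$ of $h$.

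*Step 3: conclusion.* The first and third instances give $\tau_0\le\phi\le\tau_1$ on the open set $\{\phi'>0\}$. The inequalities are strict because $\phi$ is locally strictly increasing there. If this set is non-empty, then $\tau_0<\tau_1$, so $v<v_*$ by (4). The second instance then gives the rest of (12).

In particular, $\phi'\le\Delta^2/4$ everywhere. By continuity in the parameters, $\phi'\le0$ when $\Delta=0$, and there is nothing more to prove in that case. $\square$

By (6), the planar form attains the curvature bound in (12) as $x\to0$. The thresholds now follow.

**Proposition 4.** *Let $\rho=\lambda_1/\lambda_2$. The following hold for all $N\ge2$ and all values of the remaining parameters.*

*(a) If $\alpha_1^2\ge(1+\sqrt2)(\rho-1)$, then $f$ is log-concave.*

*(b) If $f$ is not unimodal, then $2+\sqrt2<\alpha_1^2<1+\rho$.*

*(c) For all $p,c\ge0$, the variable $T_{p,c}(S)$ is unimodal if*

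$$\rho\le1+\frac2{\sqrt{2+p}}.\tag{13}$$

*These bounds are optimal. For every $N\ge2$ and every pair $(\rho,\alpha_1)$ violating the condition in (a), some form is not log-concave. In (b), the upper bound is best possible for each $\rho>1+\sqrt2$, and the constant $2+\sqrt2$ cannot be increased. For every $p,c\ge0$, every $N\ge3$ and every $\rho$ violating (13), some form has $T_{p,c}(S)$ not unimodal. When $p=0$, this already happens for $N=2$.*

*Proof.* (a) The condition is equivalent to $\tau_0\ge\tau_1$, so $\phi'\le0$ everywhere by Proposition 3.

(b) If $f$ is not unimodal, there are $x_1<x_2$ with $\phi(x_1)<1<\phi(x_2)$. Then $\phi'>0$ at some point where $\phi<1$ and at some point where $\phi>1$. By (12), $\tau_0<1<\tau_1$, which is the claim.

(c) For $p=0$, the claim follows from (b). Let $p>0$. By closure under weak limits, we may assume that (13) is strict. The logarithmic derivative of $(x+c)^pf(x)$ is

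$$e(x)=\phi(x)-1+\frac p{x+c}.$$

At a zero of $e$, put $t=p/(x+c)=1-\phi$, so that $e'=\phi'-t^2/p$. If $\phi'\le0$, then $e'<0$. Otherwise, (12) gives

$$e'\le\frac{\Delta^2}4-\frac{(1-t)^2}2-\frac{t^2}p\le\frac{\Delta^2}4-\frac1{2+p}<0.$$

Thus $e$ can change sign only from positive to negative, which proves unimodality.

*Optimality.* Suppose that the condition in (a) fails. Then $-\Delta/2\le\tau_0<\Delta/\sqrt2$, and (6) shows that the planar form is not log-concave.

Suppose next that (13) fails. By our freedom to rescale, we may assume that $c\le2+p$. Let $S_0$ be the planar form with $\tau_0=2/(2+p)$, plus the constant $2+p-c$. By (6), at the left endpoint of the support of $S_0$ we have

$$e=0,\qquad e'=\frac{\Delta^2}4-\frac1{2+p}>0.$$

So $e$ is positive at some later point. After a small decrease of $\alpha_1^2$, it is negative at the endpoint and still positive at that later point. Hence $T_{p,c}(S_0)$ is not unimodal.

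For $p=0$, no added constant is needed, and $\alpha_1^2$ is as close to $1+\rho$ as we wish. Letting $\rho\downarrow1+\sqrt2$ shows that $2+\sqrt2$ is optimal in (b).

Finally, a constant $m\ge0$ is the weak limit of $(\sqrt m+\sqrt\lambda Z)^2$ as $\lambda\to0$. The added constant can therefore be replaced by a third coordinate, and further coordinates with small weights can be appended. By closure under weak limits, the counterexamples persist. $\square$

**Remark 1.** We have $2+\sqrt2\approx3.414$, which is below Yu's threshold $4.217$ for a single square [7]. So a planar form can fail to be unimodal even though both of its terms have decreasing PDFs.

### 4.2. Complex Valued Case

Let $X\in\mathbb C^L$ have jointly Gaussian real and imaginary parts and mean $\mu$. Let $S=X^*\Sigma X$, with $\Sigma$ Hermitian positive definite. The departure of $X$ from circular symmetry is measured by its largest circularity coefficient [15],

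$$\zeta=\max_{w\ne0}\frac{\big|\mathbb E[(w^*(X-\mu))^2]\big|}{\mathbb E\big[|w^*(X-\mu)|^2\big]}.$$

We assume that $X$ is non-degenerate in $\mathbb R^{2L}$, so that $\zeta<1$. Circular symmetry corresponds to $\zeta=0$.

**Proposition 5.** *If $\zeta\le1/(1+\sqrt{2+p})$, then $T_{p,c}(S)$ is unimodal for every $L$, $\mu$ and $\Sigma$. The constant is optimal for each $L\ge2$.*

*Proof.* The coefficient $\zeta$ is invariant under invertible complex linear maps, so we may take $\Sigma=I$. The $\lambda_i$ are then the eigenvalues of the real covariance of $X$.

Let $w$ be a unit vector for which $\mathrm{Re}(w^*X)$ has variance $\lambda_1$. On the real plane spanned by $w$ and $iw$, the smallest variance in a unit direction is at least $\lambda_1(1-\zeta)/(1+\zeta)$. The Courant–Fischer theorem gives $\lambda_1/\lambda_2\le(1+\zeta)/(1-\zeta)$, and (13) follows.

For optimality, realize the planar form of the previous proof with the first complex coordinate. Produce the added constant with the other coordinates, taken independent, circularly symmetric and of small variance. Then $\zeta=(\rho-1)/(\rho+1)$. $\square$

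## 5. Shape Beyond the Thresholds

When (13) fails, one might expect the number of modes to grow with $N$. A nonlinear change of scale can create modes, so this has to be examined on each scale. The next result treats all the scales $T_{p,c}$ together.

**Proposition 6.** *For every form and all $p,c\ge0$, the function $\log[(x+c)^pf(x)]$ is concave, convex and concave on three consecutive, possibly empty, intervals covering $(0,\infty)$. In particular, $\sqrt S$, $\log S$ and $\log(1+S)$ have at most two modes.*

The proof removes the smallest variance, as Kalai *et al.* [16] did for Gaussian mixtures. It then applies a three-point maximum principle, in the spirit of those surveyed by Andrews [17]. We do not normalize $\lambda_1$ in this section.

*Proof.* Let $\mathcal K$ consist of the functions

$$\chi(x)=\sigma(1-\theta+\theta x)^{-2},\qquad\sigma\ge0,\quad0\le\theta\le1.$$

These are $0$ and the functions $(kx+d)^{-2}$ with $k,d\ge0$ and $k+d>0$. They are non-negative and convex, and they include $p/(x+c)^2$.

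Let $(\epsilon_1,\epsilon_2,\epsilon_3)=(1,-1,1)$. Call a function $\kappa$ *single-humped* if there are no $\chi\in\mathcal K$ and $x_1<x_2<x_3$ such that $\epsilon_j(\kappa-\chi)(x_j)>0$ for all $j$. This property is preserved by pointwise limits and by translations to the right.

It suffices to show that $(\log f)''$ is single-humped. Indeed, this gives the three intervals. The signs of the first derivative then form a subsequence of $(+,-,+,-)$, which allows at most two modes.

*Step 1: induction on $N$.* For $N=1$, we have $f\propto x^{-1/2}e^{-x/(2\lambda_1)}\cosh(\alpha_1\sqrt{x/\lambda_1})$. The product formula for $\cosh$ gives

$$x^2(\log f)''=\frac12-\sum_j\frac{x^2}{(x+b_j)^2},\qquad b_j>0,$$

with an empty sum if $\alpha_1=0$. So $x^2[(\log f)''-\chi]$ is non-increasing, and $(\log f)''$ is single-humped.

For $N\ge2$, we may assume by continuity that the weights are distinct. The vector with coordinates $\sqrt{\lambda_i}(Z_i+\alpha_i)$ has the law of $V+\sqrt{\lambda_N}Z'$. Here $Z'$ is standard Gaussian and independent of $V$, and $\|V\|^2$ is the constant $m=\lambda_N\alpha_N^2$ plus a form in $N-1$ variables. Thus $f=u(t_0,\cdot)$, where

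$$u(t,x)=\int_0^\infty q_t^\nu(y,x)f_0(y)\,dy,\qquad\nu=N/2,\quad t_0=2\lambda_N,$$

and $f_0$ is the PDF of $\|V\|^2$. By induction, $\kappa_0=(\log f_0)''$ is single-humped on $(m,\infty)$. We show that this property passes from $f_0$ to $u(t_0,\cdot)$, for any real $\nu\ge1$.

*Step 2: regularization.* For fixed $x$, the kernel $q_{t_0}^\nu(y,x)$ and its first two $x$-derivatives are bounded in $y$, locally uniformly in $\nu$. So $\partial_x^2\log u(t_0,x)$ is continuous in $\nu$ and under $L^1$ convergence of $f_0$. We may therefore take $\nu>1$ and truncate $f_0$ to an interval $[a,b]\subset(m,\infty)$.

On $[a,b]$, put $\kappa_n=\min\{\kappa_0,n(x-a),n(b-x)\}$. Extend $\kappa_n$ continuously to $(0,\infty)$ so that:

- it is non-positive outside $[a,b]$;
- it equals $-(\nu-1)/x^2$ outside $(a-1/n,b+1/n)$;
- its integral over each of the two transition intervals is at most $-n$.

A concave function exceeds a convex one on an interval, so $\kappa_n$ is single-humped. Let $\log f_n$ have second derivative $\kappa_n$, and the same value and slope as $\log f_0$ at $a$. Then $f_n\to f_0\mathbb 1_{[a,b]}$ in $L^1$.

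We may thus assume that $f_0=x^{\nu-1}w_0$, where $w_0$ is positive and $C^2$ on $[0,\infty)$, and $w_0(x)=C_0e^{-\tau x}$ for large $x$, with $\tau>0$.

*Step 3: compactness.* Write $\psi=\partial_x\log u$ and $\kappa=\partial_x^2\log u$. By (8),

$$u=x^{\nu-1}w,\qquad w(t,x)=\int_0^\infty q_t^\nu(x,y)w_0(y)\,dy.$$

By (7) and (9), $w$ is positive, and $w,w_x,w_{xx}$ are continuous on $[0,t_0]\times[0,\infty)$. Hence $\kappa=-(\nu-1)/x^2+\partial_x^2\log w$ is negative near $x=0$, uniformly in $t$.

For large $x$, split $w_0$ into $C_0e^{-\tau y}$ and a compactly supported remainder. The first part contributes $C_0(1+\tau t)^{-\nu}e^{-\tau x/(1+\tau t)}$ to $w$. The remainder and its first two derivatives are $O(e^{-2\tau y})$. By (7) and (9), they contribute $O(e^{-2\tau x/(1+2\tau t)})$ to $w,w_x,w_{xx}$. Therefore $\partial_x^2\log w$ decays exponentially in $x$, uniformly in $t\le t_0$.

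It follows that $\kappa<0$ outside a compact interval $I\subset(0,\infty)$, for all $t\in[0,t_0]$. The functions $\psi$ and $\kappa$ are continuous on $[0,t_0]\times I$ and smooth for $t>0$.

*Step 4: the maximum principle.* Differentiating the first equation in (8) gives

$$\partial_t\kappa=x\kappa''+(4-\nu+2x\psi)\kappa'+2x\kappa^2+4\psi\kappa.\tag{14}$$

Suppose that $\kappa(t_0,\cdot)$ is not single-humped. For a constant $A$ to be chosen, maximize

$$\exp(-At)\,\min_j\epsilon_j\big(\kappa(t,x_j)-\chi(x_j)\big)\tag{15}$$

over $t\in[0,t_0]$, $\chi\in\mathcal K$ and $x_1\le x_2\le x_3$. A positive value forces all $x_j$ to lie in $I$, and it bounds $\sigma$ independently of $A$. So the maximum is attained. It is positive, the $x_j$ are distinct, and $t>0$.

Fix the maximizing $t$ and $\chi$. Write $E=\kappa(t,\cdot)-\chi$ and $\delta=\min_j\epsilon_jE(x_j)>0$. Among the maximizing triples, choose one that maximizes $E(x_1)-E(x_2)+E(x_3)$. Then $x_1$ maximizes $E$ on $(0,x_2]$, $x_2$ minimizes it on $[x_1,x_3]$, and $x_3$ maximizes it on $[x_2,\infty)$. In particular, $E'(x_j)=0$ and $\epsilon_jE''(x_j)\le0$. Call $j$ *active* if $\epsilon_jE(x_j)=\delta$.

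Let $\Psi$ be the primitive of $\chi$ with $\Psi(x_2)=\psi(t,x_2)$, and put

$$\mathcal B=x\chi''+(4-\nu+2x\Psi)\chi'+2x\chi^2+4\Psi\chi.$$

By (14),

$$\partial_t\kappa-\mathcal B=xE''+(4-\nu+2x\psi)E'+[2x(\kappa+\chi)+4\psi]E+(2x\chi'+4\chi)(\psi-\Psi).$$

If $\chi=0$, the last term vanishes. If $\chi\ne0$, the index $2$ is active, since otherwise a small decrease of $\sigma$ would increase (15). In that case $|E|\le\delta$ between $x_2$ and any other active point, so $|\psi-\Psi|\le|I|\delta$ at all active points. In both cases, there is a constant $C_1$, independent of $A$, such that

$$\epsilon_j(\partial_t\kappa-\mathcal B)(x_j)\le C_1\delta\qquad\text{for active }j.\tag{16}$$

We next construct a curve $\chi_s\in\mathcal K$, for small $s\ge0$, with $\chi_0=\chi$ and

$$\epsilon_j\big(\partial_s\chi_s|_{s=0}+\mathcal B\big)(x_j)\le0,\qquad j=1,2,3.\tag{17}$$

If $\chi=0$, take $\chi_s=0$. Otherwise, write $\chi=\ell^{-2}$ with $\ell=kx+d$. A direct computation gives $\mathcal B=2\ell^{-3}W$, where

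$$W=\frac{(3k^2+1)x}\ell+2d\,\Psi+(\nu-4)k,\qquad W'=\frac{3d(k^2+1)}{\ell^2}.$$

So $W$ is non-decreasing and concave. Let $\bar W$ be the affine function that agrees with $W$ at $x_1$ and $x_3$, and set $\chi_s=(\ell+s\bar W)^{-2}$.

The slope of $\bar W$ is non-negative. If $d=0$, then $\bar W$ is the positive constant $(\nu-1)k+1/k$. Hence $\chi_s\in\mathcal K$ for small $s$. Moreover,

$$\partial_s\chi_s|_{s=0}+\mathcal B=2\ell^{-3}(W-\bar W),$$

which vanishes at $x_1$ and $x_3$ and is non-negative at $x_2$. This proves (17).

Now replace $(t,\chi)$ by $(t-s,\chi_s)$ in (15). By (16) and (17), each active term, including its exponential factor, has $s$-derivative at least $(A-C_1)\,\delta\exp(-At)$. Choosing $A>C_1$ contradicts maximality. $\square$

## 6. Examples

### 6.1. Example 1: Toy Example

#### 6.1.1. Problem Setup

We take the Gaussian vector of [1, Sec. 5.1], for which

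$$\mu=\begin{pmatrix}1\\2\\0\end{pmatrix},\qquad\Sigma_X=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},$$

and we let $\Sigma$ be any positive definite matrix.

#### 6.1.2. Results and Discussions

We have $\alpha_1^2\le\|\alpha\|^2=\mu^T\Sigma_X^{-1}\mu=11/4<2+\sqrt2$. By Proposition 4(b), $X^T\Sigma X$ is unimodal for every $\Sigma$, and no eigenvalue needs to be computed. The condition $\max_i\alpha_i^2\le1$ obtained from [8] fails for some of these matrices.

### 6.2. Example 2: MRC Over Correlated Beckmann Fading Channels

#### 6.2.1. Problem Setup

Consider the channel $g=\bar g+M(U+i\sqrt\eta\,V)$. Here $U$ and $V$ are independent standard Gaussian vectors in $\mathbb R^L$, $M$ is an invertible complex matrix, and $\eta\in(0,1]$ is the ratio of quadrature to in-phase power. The SNR is proportional to $S=g^*g$. The case $\eta=1$ is correlated Rician fading, as considered in [1].

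#### 6.2.2. Results and Discussions

Here $\zeta=(1-\eta)/(1+\eta)$. Proposition 5 gives the largest imbalance that guarantees unimodality for every number of branches, correlation and line of sight. The values are listed in Table 1. For larger imbalances, Proposition 6 shows that only one additional mode can appear.

**Table 1.** Sharp unimodality thresholds. The last two columns are rounded.

| Quantity | $p$ | Largest $1/\eta$ | In dB | Largest $\zeta$ |
|---|---|---|---|---|
| SNR | $0$ | $1+\sqrt2$ | 3.83 | 0.414 |
| Envelope | $1/2$ | $1+\sqrt{8/5}$ | 3.55 | 0.387 |
| SNR in dB, capacity | $1$ | $1+2/\sqrt3$ | 3.33 | 0.366 |

## 7. Conclusion

In this paper, we proved a sharp, dimension-free bound on the curvature of the log-density of a positive Gaussian quadratic form. It gives the optimal eigenvalue ratio for unimodality on every power scale with exponent at most one, in both the real and the complex settings. It also gives optimal criteria for log-concavity and unimodality in terms of the leading non-centrality. Beyond the thresholds, the envelope, the decibel value and the capacity have at most two modes. We have not determined exactly which forms inside the window of Proposition 4(b) are bimodal, nor the best constant in (13) when $N=2$ and $p>0$.
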